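\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Proof of Full-Parameter Convergence for Restarted LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lou, Ye and Chen that
\texttt{PESO-LoRA-R}, a restarted form of low-rank adaptation, approaches
stationarity in the \emph{full-parameter space} at rate
$\mathcal O(1/\sqrt T)$. We treat a restart and all the Adam steps that follow
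it as \textbf{one perturbed gradient step} on the weight matrix. The
perturbation is small whatever gradients Adam receives, so the descent analysis
of Adam disappears, along with all three assumptions on the factorized
objective. We also show that removing these assumptions matters: read literally,
one of them forces the pretrained weights to be stationary already. Our proof
covers the original stepsizes, as well as Adam stepsizes larger by a factor of
order $\sqrt T$.
\end{abstract}

\section{Introduction}

Fine-tuning a pretrained model means starting from weights
$W_0\in\R^{m\times n}$ and approximately solving
\begin{equation}\label{eq:problem}
\textstyle\min_{\Delta W}\ \ell(W_0+\Delta W)
\end{equation}
for a nonconvex loss $\ell$. Low-rank adaptation (LoRA, \citealp{hu}) saves
memory by writing $\Delta W=AB$, with $A\in\R^{m\times r}$ and
$B\in\R^{r\times n}$, and training only the factors. The price is that a
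stationary pair $(A,B)$ need not give a stationary point of~\eqref{eq:problem}.

The algorithm \texttt{PESO-LoRA-R} of \citet{lou} repairs this with restarts.
Every $K$ iterations it merges $AB$ into the weights and rebuilds the factors
from a truncated SVD of a stochastic full gradient. In between it runs Adam
\citep{kingma}. Their main result, Theorem~5.1, bounds the smallest expected
squared norm of the full gradient over $T$ iterations by $\mathcal O(1/\sqrt T)$.

Their proof joins two descent analyses: 1) one for the restart, on $\ell$; and
2) one for Adam, on $f(A,B)=\ell(W+AB)$. The second has its own smoothness
constant, filtration and noise assumptions, and it splits each Adam step into a
preconditioned gradient and a momentum error. Yet it concludes only that Adam
does not raise the loss by much. This suggests a question:
\begin{center}
\it Can the rate be proved without analyzing the factorized objective at all?
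\end{center}

It can. The entries of an Adam direction are bounded regardless of the
gradients, so the factors move very little between restarts. Multiplying them out
shows that a whole cycle is one step of biased stochastic gradient descent (SGD)
on $\ell$.

\medskip
\noindent{\bf Contributions}. The gain is at two levels.

\paragraph{I. Proof Level.}
The argument consists of one deterministic lemma and one descent inequality
(Appendix~\ref{sec:proof}). It uses smoothness once per cycle, where the original
uses it $K+1$ times. It never differentiates $f$, evaluates the loss inside a
cycle, or takes the expectation of an inner gradient.

\paragraph{II. Theorem Level.}
The shorter proof gives a stronger statement (Theorem~\ref{thm:main}), with no
assumption on $f$ or its stochastic gradients and with a wider range of
stepsizes. Proposition~\ref{prop:degenerate} shows that the assumed smoothness of
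$f$, if global, implies $\nabla\ell(W_0)=0$. This proves the literal statement of
the original theorem in three lines, but for a degenerate reason. Our main proof
makes no use of it and applies to nonstationary starting points.

\medskip
\noindent{\bf Related Work}.
The closest work is Appendix~H of \citet{lou}, which contains the only earlier
proof of the theorem known to us. We keep two of its elementary ingredients: the
top $r$ singular values carry at least a fraction $r/\min\{m,n\}$ of the squared
norm, and the truncation bias can be absorbed by Young's inequality. For the
related method GaLore, \citet{he} prove convergence with large batches and show
that SVD-based subspaces can fail under general noise.

Treating an algorithm as a gradient method with errors is classical
\citep{bertsekas}. Our descent calculation is the usual one for nonconvex SGD
\citep{ghadimi}, in the biased form studied by \citet{ajalloeian}. The
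boundedness of Adam's steps is also known. It is discussed by \citet{kingma}, and
\citet[Lemma~2.3]{dereich} give a bound for $\beta_1^2<\beta_2$. We prove a
cruder bound that needs no relation between $\beta_1$ and $\beta_2$.

\citet{sun} and \citet{malinovsky} point out that smoothness of $\ell$ need not
pass to $f$. Proposition~\ref{prop:degenerate} sharpens their observation.
\citet{mu} and \citet{wang} analyze LoRA without restarts and without assuming
$f$ smooth. The latter use normalized steps to confine the factors
deterministically, which is the role that Adam's normalization plays here. Both
works measure stationarity in the factors, so their results do not give the
full-parameter rate.

\section{PESO-LoRA-R: One Cycle at a Time}\label{sec:algorithm}

In this section we fix notation and state the algorithm. Throughout, $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and
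$1\le r\le\min\{m,n\}$. Let $P_r(G)$ be the rank-$r$ truncated SVD of $G$, with
ties broken by a fixed measurable rule. The mean of the $r$ largest squared
singular values is at least the mean of all of them, so
\begin{equation}\label{eq:svd}
\langle G,P_r(G)\rangle=\sum_{i\le r}\sigma_i(G)^2\ge\rho\|G\|^2,
\qquad \|P_r(G)\|\le\|G\|,
\qquad \rho:=\frac{r}{\min\{m,n\}}.
\end{equation}

Algorithm~\ref{alg:peso} is the version of \texttt{PESO-LoRA-R} analyzed in
\citet[Appendix~H]{lou}, written as two loops. We denote by $Z_s=W_{sK}$ the
weights at the start of cycle $s$, and set $G_s:=\nabla\ell(Z_s)$. As in that
paper, $K$ and the Adam parameters $\beta_{1,t}\in[0,1)$, $\beta_2\in(0,1)$ and
$\epsilon>0$ are fixed. Operations in the Adam update are entrywise.

\begin{algorithm}[ht]
\caption{\texttt{PESO-LoRA-R} \citep{lou}, indexed by cycles}\label{alg:peso}
\begin{algorithmic}[1]
\Require Weights $Z_0=W_0$, rank $r$, cycle length $K$, stepsizes $\eta>0$ and $a\ge0$.
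\For{$s=0,1,\dots$}
  \State Draw a stochastic gradient $\tilde G_s$ of $\ell$ at $Z_s$.
  \State Compute the rank-$r$ SVD $U\Lambda V^\top=-P_r(\tilde G_s)$.
  \State $A_0\gets\sqrt\eta\,U\Lambda^{1/2}$, \
         $B_0\gets\sqrt\eta\,\Lambda^{1/2}V^\top$, \ $m_0,v_0\gets0$.
         \Comment{Restart}
  \For{$t=1,\dots,K$} \Comment{Adam}
    \State Draw a stochastic gradient $g_t$ of $(A,B)\mapsto\ell(Z_s+AB)$ at $(A_{t-1},B_{t-1})$.
    \State $m_t\gets\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$, \
           $v_t\gets\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
    \State $\hat m_t\gets m_t/(1-\prod_{j\le t}\beta_{1,j})$, \
           $\hat v_t\gets v_t/(1-\beta_2^t)$.
    \State $(A_t,B_t)\gets(A_{t-1},B_{t-1})-\frac{a}{\sqrt t}\,\hat m_t/(\sqrt{\hat v_t}+\epsilon)$.
    \State $W_{sK+t}\gets Z_s+A_tB_t$.
  \EndFor
  \State $Z_{s+1}\gets Z_s+A_KB_K$.
\EndFor
\end{algorithmic}
\end{algorithm}

The restart gives $A_0B_0=-\eta P_r(\tilde G_s)$. Hence each cycle is exactly the step
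\begin{equation}\label{eq:cycle}
Z_{s+1}=Z_s-\eta\big(P_r(\tilde G_s)+N_s\big),
\qquad N_s:=(A_0B_0-A_KB_K)/\eta .
\end{equation}
Adam will enter the analysis only through the size of $N_s$.

\section{Convergence Analysis}\label{sec:analysis}

We now state the result for a run of $S$ cycles from a given $W_0$. The
hypotheses are Assumptions~1, 2 and~4 of \citet{lou}, in the conditional form
used in their proof. Write $\E_s$ for expectation given $Z_s$.

\begin{assumption}\label{as:loss}
The gradient of $\ell$ is $L$-Lipschitz, and $\ell_\star:=\inf\ell>-\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
At every restart, $\E_s\tilde G_s=G_s$ and $\E_s\|\tilde G_s-G_s\|^2\le C$.
\end{assumption}

\begin{assumption}\label{as:bias}
There are numbers $\varepsilon_s$ such that
$\|\E_sP_r(\tilde G_s)-P_r(G_s)\|\le\varepsilon_s$, and
$\mathcal E_S:=\eta\sum_{s<S}\varepsilon_s^2$ is bounded independently of $S$.
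\end{assumption}

\begin{rem}
\citet{lou} write the last condition as $\sum_s\eta_s\varepsilon_s^2<\infty$ and
treat $\mathcal E_S$ as a constant in their rate. We spell out the uniformity
because $\eta$ depends on $S$. The explicit bound in Theorem~\ref{thm:cycles}
holds for any value of $\mathcal E_S$.
\end{rem}

\begin{thm}\label{thm:main}
Let $S=\lfloor T/K\rfloor\ge1$, $\eta=1/\sqrt S$ and $0\le a\le1/\sqrt S$. Under
Assumptions~\ref{as:loss}--\ref{as:bias}, Algorithm~\ref{alg:peso} satisfies
\[
\min_{0\le k\le T-1}\E\|\nabla\ell(W_k)\|^2=\mathcal O\big(1/\sqrt T\big).
\]
\end{thm}

The proof is in Appendix~\ref{sec:proof}. Taking $a=1/S$ gives Theorem~5.1 of
\citet{lou}, in the Frobenius norm and therefore also in the spectral norm. That
theorem has a further hypothesis, their Assumption~3: the gradient of $f$ is
Lipschitz, and the $g_t$ are unbiased and have bounded variance (in their
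appendix, are almost surely bounded). We need none of these conditions. The first
is in fact very restrictive.

\begin{prop}\label{prop:degenerate}
Let $\ell$ be differentiable and bounded below. If $f(A,B)=\ell(W+AB)$ has a
Lipschitz gradient on $\R^{m\times r}\times\R^{r\times n}$, then
$\nabla\ell(W)=0$.
\end{prop}

The proof is in Appendix~\ref{sec:degenerate}. One could weaken the smoothness of
$f$ to a local condition along the iterates. Theorem~\ref{thm:main} covers every
such reading, since it assumes nothing about $f$.

\section{Conclusions and Limitations}

The full-parameter rate of \texttt{PESO-LoRA-R} is the rate of biased SGD,
observed once per cycle. The only property of Adam that we use is that it moves
the factors a distance $\mathcal O(a)$, so any inner optimizer with this property
has the same guarantee. Like the original proof, ours shows that the inner steps
do little harm and does not explain why they help in practice. It also retains
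the assumption on the truncation bias, and it does not cover the smoothing and
alignment heuristics used in the experiments of \citet{lou}.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM J. Optim.}, 10(3):627--642, 2000.

\bibitem[Dereich et~al.(2025)]{dereich}
S.~Dereich, R.~Graeber, A.~Jentzen and A.~Riekert.
Asymptotic stability properties and a priori bounds for Adam and other gradient
descent optimization methods. arXiv:2509.10476, 2025.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM J. Optim.}, 23(4):2341--2368, 2013.

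\bibitem[He et~al.(2025)]{he}
Y.~He, P.~Li, Y.~Hu, C.~Chen and K.~Yuan.
Subspace optimization for large language models with convergence guarantees.
\emph{ICML}, 2025. arXiv:2410.11289.

\bibitem[Hu et~al.(2022)]{hu}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang and W.~Chen.
LoRA: Low-rank adaptation of large language models. \emph{ICLR}, 2022.

\bibitem[Kingma and Ba(2015)]{kingma}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[Lou et~al.(2025)]{lou}
Y.~Lou, Z.~Ye and M.~Chen.
Parameter-efficient subspace optimization for LLM fine-tuning.
arXiv:2512.02216, 2025. Version of February 2026.

\bibitem[Malinovsky et~al.(2024)]{malinovsky}
G.~Malinovsky, U.~Michieli, H.~A. A.~K. Hammoud, T.~Ceritli, H.~Elesedy, M.~Ozay
and P.~Richt\'arik.
Randomized asymmetric chain of LoRA: The first meaningful theoretical framework
for low-rank adaptation. arXiv:2410.08305, 2024.

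\bibitem[Mu and Klabjan(2026)]{mu}
S.~Mu and D.~Klabjan.
On the convergence rate of LoRA gradient descent.
\emph{ICML}, 2026. arXiv:2512.18248.

\bibitem[Sun et~al.(2024)]{sun}
Y.~Sun, Z.~Li, Y.~Li and B.~Ding.
Improving LoRA in privacy-preserving federated learning.
\emph{ICLR}, 2024. arXiv:2403.12313.

\bibitem[Wang et~al.(2026)]{wang}
R.~Wang, C.~Liu and J.~C.~S. Lui.
On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

\end{thebibliography}

\appendix

\section{Degeneracy of Factor Smoothness}\label{sec:degenerate}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
Let $G=\nabla\ell(W)$, and let $L_f>0$ be a Lipschitz constant of $\nabla f$. For
every $A$ we have $f(A,0)=\ell(W)$ and $\nabla_Bf(A,0)=A^\top G$, so a gradient
step in $B$ gives
\[
\inf\ell\le f\big(A,-A^\top G/L_f\big)\le\ell(W)-\frac{\|A^\top G\|^2}{2L_f}.
\]
Thus the linear map $A\mapsto A^\top G$ has bounded range. It is therefore zero,
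and $G=0$.
\end{proof}

The first cycle has $W=W_0$. So if $f$ is globally smooth, the minimum in
Theorem~\ref{thm:main} is zero for every $T$. By contrast, $\ell(W)=\|W-M\|^2$
with exact gradients satisfies Assumptions~\ref{as:loss}--\ref{as:bias} for every
$W_0$, although $f$ is not globally smooth when $W_0\ne M$.

\section{Non-asymptotic Rate: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

This section is independent of Appendix~\ref{sec:degenerate}. We first bound the
perturbation in~\eqref{eq:cycle} (Lemma~\ref{lem:perturbation}), then apply the
descent inequality to that step (Theorem~\ref{thm:cycles}). The constants
\[
\kappa:=\big((1-\beta_2)\beta_2^{K-1}\big)^{-1/2},
\qquad c:=2\kappa\sqrt{Kr(m+n)}
\]
do not depend on $S$.

\begin{lem}[Size of the perturbation]\label{lem:perturbation}
If $\theta:=ca/\sqrt\eta\le1$, then for any values of $g_1,\dots,g_K$,
\[
\|N_s\|\le\theta\big(\|\tilde G_s\|+2\big).
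\]
\end{lem}

\begin{proof}
In each coordinate, $\hat m_t$ is a convex combination of $g_1,\dots,g_t$, while
$\hat v_t\ge v_t\ge g_j^2/\kappa^2$ for every $j\le t\le K$. Hence
$|\hat m_t|\le\kappa\sqrt{\hat v_t}$. Since $\sum_{t\le K}t^{-1/2}\le2\sqrt K$,
the displacements $X=A_K-A_0$ and $Y=B_K-B_0$ have norm at most
$ca=\theta\sqrt\eta$. The factors $A_0$ and $B_0$ have spectral norm at most
$(\eta\|\tilde G_s\|)^{1/2}$. Therefore
\[
\|N_s\|=\frac{\|A_0Y+XB_0+XY\|}{\eta}
\le2\theta\|\tilde G_s\|^{1/2}+\theta^2
\le\theta\big(\|\tilde G_s\|+2\big).\qedhere
\]
\end{proof}

\begin{thm}[Rate over $S$ cycles]\label{thm:cycles}
Let Assumptions~\ref{as:loss}--\ref{as:bias} hold with $\eta=1/\sqrt S$. Put
$\mu:=4c^2a^2/(\rho\eta)$, and suppose that $L\eta+\mu\le\rho/4$. Then
\begin{equation}\label{eq:rate}
\frac1S\sum_{s<S}\E\|G_s\|^2\le\frac{4}{\rho\sqrt S}
\left(\ell(W_0)-\ell_\star+\frac{\mathcal E_S}{\rho}+LC
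+\frac{4c^2(C+4)}{\rho}\,Sa^2\right).
\end{equation}
\end{thm}

\begin{proof}
Since $\mu=4\theta^2/\rho\le\rho/4$, the lemma applies. By
Assumption~\ref{as:noise}, $\E_s\|\tilde G_s\|^2\le\|G_s\|^2+C$, so
\begin{equation}\label{eq:nu}
\nu:=\E_s\|N_s\|^2\le2\theta^2\big(\|G_s\|^2+C+4\big).
\end{equation}
Let $D=P_r(\tilde G_s)+N_s$, so that $Z_{s+1}=Z_s-\eta D$. From~\eqref{eq:svd},
Assumption~\ref{as:bias} and $xy\le\rho x^2/4+y^2/\rho$, we get
\begin{align*}
\langle G_s,\E_sD\rangle
&\ge\rho\|G_s\|^2-\|G_s\|\big(\varepsilon_s+\sqrt\nu\big)
\ge\frac\rho2\|G_s\|^2-\frac{\varepsilon_s^2+\nu}{\rho},\\
\tfrac12\E_s\|D\|^2&\le\|G_s\|^2+C+\nu .
\end{align*}
The $L$-smoothness of $\ell$ now gives
\begin{align*}
\frac{\ell(Z_s)-\E_s\ell(Z_{s+1})}{\eta}
&\ge\langle G_s,\E_sD\rangle-\frac{L\eta}{2}\E_s\|D\|^2\\
&\ge\Big(\frac\rho2-L\eta\Big)\|G_s\|^2-\frac{\varepsilon_s^2}{\rho}-LC\eta-\frac{2\nu}{\rho}
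&&\text{as }L\eta\le1/\rho\\
&\ge\frac\rho4\|G_s\|^2-\frac{\varepsilon_s^2}{\rho}-LC\eta-(C+4)\mu
&&\text{by \eqref{eq:nu} and }L\eta+\mu\le\rho/4 .
\end{align*}
By induction, this shows that every $\E\ell(Z_s)$ is finite. Take expectations
and average over $s<S$. The left side telescopes to at most
$(\ell(W_0)-\ell_\star)/(\eta S)$, and substituting $\eta=1/\sqrt S$
gives~\eqref{eq:rate}.
\end{proof}

It remains to count iterations in place of cycles.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $a\le\eta$, we have $Sa^2\le1$ and $L\eta+\mu\le(L+4c^2/\rho)/\sqrt S$. So
for all large $S$ the bound~\eqref{eq:rate} holds, and its right side is
$\mathcal O(1/\sqrt S)$. The points $Z_s=W_{sK}$ with $s<S$ are among
$W_0,\dots,W_{T-1}$, and $S\ge T/(2K)$.
\end{proof}

\begin{rem}[Constants]
The explicit bound in \citet[Appendix~H]{lou} has the same prefactor and the same
terms as~\eqref{eq:rate}, except for the last term, which accounts for Adam. In
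their bound that term is a positive constant. In ours, at their stepsize $a=1/S$,
it is $\mathcal O(1/S)$. Thus~\eqref{eq:rate} implies their explicit bound for
all large $S$. Their proof also takes $S$ large, though with a smaller threshold.
Under their hypotheses as written, Proposition~\ref{prop:degenerate} gives their
bound for every $S$. The constant $\kappa$ may be replaced by any bound on the
entries of the Adam direction. For example, their assumption
$\|g_t\|_\infty\le G_\infty$ allows $\kappa=G_\infty/\epsilon$, which does not
depend on $K$.
\end{rem}

\begin{rem}[Bias correction]
Algorithm~\ref{alg:peso} follows the proof in \citet{lou}, which computes Adam's
bias corrections from the inner counter $t$. Their pseudocode uses a constant
$\beta_1$ and the global counter $k\ge t$. This can only decrease $|\hat m_t|$
relative to $|m_t|/(1-\beta_1^t)$, and it preserves $\hat v_t\ge v_t$. So
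Lemma~\ref{lem:perturbation} and both theorems hold under either convention.
\end{rem}

\end{document}
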